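# NAIVE REINFORCEMENT LEARNING AND EXPECTED DISAPPOINTMENT: A SHORT PROOF OF THE BÖRGERS–SARIN THEOREM

Claude

*Autonomous unpublished manuscript*

This article gives a short proof of Börgers and Sarin's (2000) characterization of the aspiration formation rules that lead to expected payoff maximization. The setting is theirs: a single decision maker, two strategies, and the continuous time limit of the learning process. The learning equation is rewritten as replicator dynamics plus a mutation term whose rate is the expected disappointment. One differential inequality in each direction then covers fixed and endogenous aspirations together. In the same setting, the article proves that behavior converges from every interior initial probability, and it confirms Börgers and Sarin's conjecture about when aspiration adjustment helps and when it harms.

## 1. INTRODUCTION

A decision maker who repeats satisfying choices and avoids disappointing ones need not learn to choose well. Even the best strategy can disappoint, and whether it does depends on what the decision maker has come to expect. Börgers and Sarin (2000), henceforth BS, determined exactly when such learning succeeds in the continuous time limit of a problem with two strategies.

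Their theorem has two parts. With a fixed aspiration level, the better strategy is learned if and only if that level does not exceed a threshold. With an aspiration level that follows experienced payoffs, it is learned if and only if it is both safe and dominant.

BS prove the two parts separately. For the first, they distinguish cases according to which strategy has the lower worst payoff, and then study an auxiliary piecewise linear function. For the second, they give four arguments: one for a risky better strategy, one for a safe but nondominant one, and two for a safe and dominant one, depending on the path of the aspiration level.

We show that these distinctions can be dropped. Call the amount by which a payoff falls short of the aspiration level the *disappointment*. A disappointment has the effect that a negative reward would have under the linear rule for rewards, together with a push toward choosing both strategies equally often. The push is the same whichever strategy was played. Once the learning equation is written in this way, necessity follows from a lower bound on the growth rate of the worse strategy's probability. Sufficiency follows from a lower bound on the growth rate of the better strategy's probability. The argument needs only elementary calculus and uses no result of BS.

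The same equation answers two questions that BS left open. They observed global convergence in simulations with endogenous aspirations, and we prove it for every decision problem in their model. They also conjectured that an adjustment which ultimately raises the aspiration level cannot help, and that one which ultimately lowers it cannot hurt. We prove this too. The short proof of their theorem does not depend on these additions.

Section 2 recalls the model, and Section 3 derives the learning equation. Section 4 states the results. Earlier work is discussed in Section 5, and the scope of the argument in Section 6. The Appendix contains the proofs.

## 2. THE MODEL

The definitions in this section are those of BS, in lighter notation.

DEFINITION 1. A *decision problem* consists of two strategies $s_1,s_2$, a finite set of states, each of positive probability, and state-dependent payoffs $X_1,X_2$ with values in $(0,1)$. The means $m_i=E[X_i]$ satisfy
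$$\delta\equiv m_1-m_2>0 .$$

The problem is repeated with independently drawn states. The decision maker plays $s_1$ with probability $p$ and $s_2$ with probability $q\equiv 1-p$, and holds an aspiration level $a\in[0,1]$. The expected payoff is
$$m(p)\equiv m_2+\delta p .$$

Let $z$ be the realized payoff minus $a$, and write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$. After each round, $a$ changes by $\beta z$, and $p$ changes by
$$
qz^+-pz^-\quad\text{if } s_1 \text{ was played},\qquad\quad
-pz^++qz^-\quad\text{if } s_2 \text{ was played}. \tag{1}
$$
These are Equations (1) and (2) of BS. The initial probability $p_0$ is always taken to be interior, that is, in $(0,1)$.

DEFINITION 2. An *aspiration formation rule* is a pair $(a_0,\beta)\in[0,1]\times[0,1)$, consisting of an initial aspiration level and a speed of adjustment.

## 3. THE CONTINUOUS TIME LIMIT

3.1. *The Differential Equations.* In the continuous time model, the derivative of each variable is its expected change in one round. Define the *expected disappointment* from strategy $s_i$, and its average over the two strategies, by
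$$
L_i(a)\equiv E[(a-X_i)^+],\qquad L\equiv pL_1(a)+qL_2(a)=E[z^-].
$$
Each $L_i$ is nondecreasing and has Lipschitz constant at most 1.

Substitute $z^+=z+z^-$ in (1). The two changes become
$$
qz+(q-p)z^-\qquad\text{and}\qquad -pz+(q-p)z^- .
$$
The first terms contribute $pq(m_1-a)-qp(m_2-a)=\delta pq$ to the expected change. The second terms contribute $(q-p)L$. The differential equations of BS are therefore
$$
\dot p=\delta pq+(q-p)L, \tag{2}
$$
$$
\dot a=\beta\,[m(p)-a]. \tag{3}
$$

The right-hand sides are Lipschitz on $[0,1]^2$. Since $0\le L\le1$, we have $-p\le\dot p\le 2q$. Also, $\dot a\ge 0$ at $a=0$ and $\dot a\le0$ at $a=1$. Hence there is a unique solution $(p_t,a_t)$ for all $t\geq 0$, and it satisfies $0<p_t<1$ and $0\le a_t\le1$. We often omit the subscript $t$.

3.2. *Selection and Mutation.* The first term in (2) is replicator dynamics for the true expected payoffs, and it does not involve the aspiration level. The second term describes mutation between the two strategies at the common rate $L$. Aspirations thus affect behavior only through the mutation rate. The better strategy takes over only if this rate vanishes fast enough as $p$ approaches 1.

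## 4. ASYMPTOTIC OPTIMIZATION

4.1. *The Characterization.* We use the following notions from BS.

DEFINITION 3. An aspiration formation rule is *optimal* in a decision problem if (2) and (3) have a rest point with $p=1$ to which the solution starting at $(p_0,a_0)$ converges for every $p_0\in(0,1)$.

DEFINITION 4. Strategy $s_1$ is *safe* if $X_1$ is constant, and *dominant* if $X_1\ge X_2$ in every state.

Let $c$ be the aspiration level that the decision maker would eventually hold when playing only $s_1$:
$$
c\equiv a_0\ \text{ if }\beta=0,\qquad\quad c\equiv m_1\ \text{ if }\beta>0 .
$$
One criterion covers all rules.

PROPOSITION 1. *An aspiration formation rule is optimal in a decision problem if and only if*
$$
L_1(c)=0\qquad\text{and}\qquad L_2(c)\le\delta. \tag{4}
$$
*If (4) fails, there is no $p_0\in(0,1)$ for which $p_t\to1$.*

The proof is in the Appendix. To interpret (4), suppose that $s_2$ is rarely played. If $s_1$ sometimes disappoints, probability flows to $s_2$ at a rate that does not vanish. If $s_1$ never disappoints, mutation raises $q$ at a proportional rate of about $L_2(c)$, while selection lowers it at a proportional rate of about $\delta$. The proof shows that selection also prevails in the case of a tie.

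Evaluating (4) at the two possible values of $c$ gives the theorem of BS.

PROPOSITION 2 (BS, Propositions 1 and 2). *Fix a decision problem.*

(i) *There is an $\bar a\in(0,1)$ such that a rule with $\beta=0$ is optimal if and only if $a_0\le\bar a$. The threshold $\bar a$ is the largest $c$ that satisfies (4).*

(ii) *A rule with $\beta>0$ is optimal if and only if $s_1$ is safe and dominant.*

The two parts are thus instances of the single condition $c\le\bar a$. In particular, $s_1$ is safe and dominant exactly when $m_1\le\bar a$.

COROLLARY 1 (BS, Corollary 1). *The only rule that is optimal in every decision problem is $(a_0,\beta)=(0,0)$.*

4.2. *Long-Run Behavior in General.* We now describe what happens whether or not the rule is optimal.

PROPOSITION 3. *For every decision problem there is a function $P:[0,1]\to(\tfrac12,1]$, equal to 1 on $[0,\bar a]$ and strictly decreasing on $[\bar a,1]$, such that the following statements hold for all $p_0\in(0,1)$ and $a_0\in[0,1]$.*

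(i) *If $\beta=0$, then $p_t\to P(a_0)$.*

(ii) *If $\beta>0$, then $(p_t,a_t)$ converges to the unique solution $(p^*,a^*)$ of*
$$
p^*=P(a^*),\qquad a^*=m(p^*). \tag{5}
$$

The limit in (ii) does not depend on $p_0$, $a_0$, or the size of $\beta$. The reason for stability is negative feedback. Better choices raise the aspiration level, a higher aspiration level raises the mutation rate, and mutation makes choices worse when $p>\frac12$.

The long-run expected payoff is $m(P(a_0))$ with fixed aspirations and $m(P(a^*))$ with endogenous aspirations. Since $m$ is increasing and $P$ is nonincreasing, the conjecture at the end of Section 4 of BS follows at once.

COROLLARY 2. *Fix a decision problem, $p_0\in(0,1)$, and $a_0$. If $a^*\ge a_0$, the long-run expected payoff with $\beta>0$ is at most that with $\beta=0$. If $a^*\le a_0$, it is at least that with $\beta=0$.*

We also recover the remaining proposition of BS, together with the stability property that their simulations suggested.

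COROLLARY 3. *Let $0<y<x<1$ and $\frac12<\mu<1$. Suppose that $(X_1,X_2)$ equals $(x,y)$ with probability $\mu$ and $(y,x)$ otherwise. If $\beta>0$, then (2) and (3) have exactly one rest point. It satisfies $\frac12<p^*<\mu$ and attracts every solution with $p_0\in(0,1)$.*

## 5. RELATED LITERATURE

The model, Proposition 2, Corollary 1, and the uniqueness and location of the rest point in Corollary 3 are due to BS. We know of no proof of Proposition 2 other than theirs. For fixed aspirations, criterion (4) is implicit in their argument: the auxiliary function in their Equation (A.2) equals $\delta-L_2(a_0)$. For a safe but nondominant $s_1$, their written argument takes $a_0<m_1$. The proof here needs no such restriction.

BS also split the learning equation into two forces. Theirs are a replicator term in conditional "benefits" and a probability-matching term, and both depend on the aspiration level. What shortens the proof is that in (2) all dependence on the aspiration level is collected in one nonnegative number.

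When no payoff disappoints, the learning rule is that of Cross (1973), whose connection with replicator dynamics is developed in Börgers and Sarin (1997). Lahkar and Seymour (2014) extend the Cross rule to negative reinforcement in population games. Chakraborty et al. (2023) and Bauer et al. (2024) obtain replicator-mutator equations by adding mistakes or a mutation bias to reinforcement learning. Their mutation rates are parameters, whereas the rate in (2) is generated by the learning rule itself.

The tools that we use are standard. Logarithms of probabilities and relative entropy are the usual Lyapunov functions for replicator dynamics (Hofbauer and Sigmund, 1998). Adding the integral of a monotone feedback term, as in the proof of Proposition 3, is the Lur'e–Postnikov device of control theory (see Khalil, 2002).

## 6. EXTENSIONS

The proof of Proposition 1 uses only the monotonicity and the Lipschitz bound of the functions $L_i$. It therefore applies to arbitrary payoff distributions on $[0,1]$ with $m_1>m_2$. It also bounds the speed of learning. For an optimal rule with $\beta>0$, integrating inequality (A.2) below gives
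$$
\delta\int_0^\infty q_t^2\,dt\le\log(1/p_0)+1/\beta .
$$
For an optimal rule with $\beta=0$, the same bound holds without the last term.

Like the propositions of BS, our results concern the differential equations with two strategies. We make no claim about the asymptotics of the discrete stochastic process, about larger strategy sets, or about games.

## APPENDIX

PROOF OF PROPOSITION 1. Fix $p_0\in(0,1)$. Note first that $p_t\to1$ implies $a_t\to c$. This is trivial if $\beta=0$. If $\beta>0$, it follows from the solution of (3),
$$a_t=e^{-\beta t}a_0+\int_0^t\beta e^{-\beta(t-u)}m(p_u)\,du .$$

STEP 1 (necessity). Suppose that $p_t\to1$, so that $a_t\to c$. By (2),
$$
\frac{d}{dt}\log q=-\delta p+(p-q)\Big[\frac{p}{q}L_1(a)+L_2(a)\Big]. \tag{A.1}
$$
If $L_1(c)>0$ or $L_2(c)>\delta$, the right-hand side is positive for all large $t$. The positive function $q_t$ is then eventually increasing and cannot tend to 0. Hence (4) holds.

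STEP 2 (sufficiency). Assume (4), and put $\varepsilon_t\equiv(a_t-c)^+$. This function is integrable on $[0,\infty)$. It is zero if $\beta=0$. If $\beta>0$, the formula for $a_t$ and the bound $m(p_u)\le m_1$ give $\varepsilon_t\le e^{-\beta t}$.

Since $L_i(a_t)\le L_i(c)+\varepsilon_t$, condition (4) gives $L\le\delta q+\varepsilon$. Since $q-p=q^2-p^2\ge-p^2$, Equation (2) now gives
$$
\frac{d}{dt}\log p\;\ge\;\delta q-pL\;\ge\;\delta q^2-\varepsilon. \tag{A.2}
$$
Thus $F(t)\equiv\log p_t+\int_0^t\varepsilon_u\,du$ is nondecreasing and bounded above. So $F$ converges, and hence so does $p_t$. The limit of $q_t$ is 0, for otherwise $\dot F\ge\delta q^2$ would make $F$ unbounded. Therefore $(p_t,a_t)\to(1,c)$, which is a rest point because $L_1(c)=0$. □

PROOF OF PROPOSITION 2. (i) The functions $L_i$ are continuous and nondecreasing, so the values $c\in[0,1]$ that satisfy (4) form an interval $[0,\bar a]$. It contains the smallest payoff, which is positive. It does not contain 1, because $L_1(1)=1-m_1>0$. Now apply Proposition 1 with $c=a_0$.

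(ii) Here $c=m_1$. The condition $L_1(m_1)=0$ says that $X_1$ is never below its mean, that is, that $s_1$ is safe. Moreover,
$$
L_2(m_1)-\delta=E\big[(m_1-X_2)^+-(m_1-X_2)\big]=E\big[(X_2-m_1)^+\big].
$$
So $L_2(m_1)\le\delta$ says that $X_2\le m_1$ in every state. For a safe $s_1$, this is dominance. □

PROOF OF COROLLARY 1. The rule $(0,0)$ has $c=0$ and always satisfies (4). A rule with $\beta>0$ fails when $s_1$ is not safe. A rule with $\beta=0$ and $a_0>0$ fails when $s_1$ has a payoff below $a_0$. □

This completes the proof of the theorem of BS. The remaining arguments concern Subsection 4.2.

PROOF OF PROPOSITION 3. For $p\in(0,1)$, write (2) as $\dot p=pq\,f(p,a)$, where
$$
f(p,a)\equiv\delta-\Big(\frac1q-2\Big)L_1(a)-\Big(2-\frac1p\Big)L_2(a). \tag{A.3}
$$
Both expressions in large parentheses are strictly increasing in $p$ and vanish at $p=\frac12$. If $a>\bar a$, then at least one $L_i(a)$ is positive. Also, $L_i(a)>0$ implies $L_i(b)<L_i(a)$ for all $b<a$. This gives two facts:

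- (F1) $f(p,a)$ is nonincreasing in $p$, and strictly decreasing in $p$ if $a>\bar a$.
- (F2) If $p>\frac12$, $a>\bar a$, and $b<a$, then $f(p,a)<f(p,b)$.

STEP 1 (fixed aspirations). For $a\le\bar a$, put $P(a)=1$. For $a>\bar a$, we have $f(\frac12,a)=\delta>0$, while $f(p,a)<0$ for $p$ near 1 because $L_1(a)>0$ or $L_2(a)>\delta$. By (F1), $f(\cdot,a)$ has a unique zero $P(a)\in(\frac12,1)$, and it is positive to the left of that zero and negative to the right. Part (i) follows from this sign pattern if $a_0>\bar a$, and from Proposition 2 if $a_0\le \bar a$. By (F2), $P$ is strictly decreasing on $[\bar a,1]$.

STEP 2 (the rest point). Let $\beta>0$. System (5) has at most one solution, since $p-P(m(p))$ is strictly increasing. If $m_1\le\bar a$, then $(1,m_1)$ is a solution, and Proposition 1 gives convergence to it.

Assume from now on that $m_1>\bar a$, so that $L_1(m_1)>0$ or $L_2(m_1)>\delta$. The continuous function $f(p,m(p))$ equals $\delta$ at $p=\frac12$ and is negative for $p$ near 1. It therefore has a zero $p^*\in(\frac12,1)$. Put $q^*=1-p^*$ and $a^*=m(p^*)$.

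If $a^*$ were at most $\bar a$, then (A.3) would give $f(p^*,a^*)\ge\delta-(2-1/p^*)\delta>0$. Hence $a^*>\bar a$, and $(p^*,a^*)$ solves (5). By (F2), $f(p^*,a)$ has the same sign as $a^*-a$.

STEP 3 (convergence). Define
$$
V(p,a)\equiv-\delta\,(p^*\log p+q^*\log q)-\frac1\beta\int_{a^*}^{a}f(p^*,b)\,db .
$$
Using $\dot p=pqf(p,a)$ and $\dot a/\beta=\delta(p-p^*)-(a-a^*)$, we obtain
$$
\dot V=\delta(p-p^*)\,[f(p,a)-f(p^*,a)]+(a-a^*)\,f(p^*,a). \tag{A.4}
$$
The first term is nonpositive by (F1). The second is negative unless $a=a^*$, by Step 2. When $a=a^*$, the first is negative unless $p=p^*$, again by (F1). Thus the right-hand side of (A.4) is a continuous function of $(p,a)$ that is negative except at $(p^*,a^*)$.

The function $V$ is nonnegative and tends to infinity as $p$ tends to 0 or 1, uniformly in $a$. The solution therefore stays in a compact subset of $(0,1)\times[0,1]$, on which it moves with bounded speed. Consequently $-\dot V$ is a nonnegative, integrable, and uniformly continuous function of $t$. Such a function tends to zero (Barbalat's lemma). By compactness, $(p_t,a_t)\to(p^*,a^*)$. □

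PROOF OF COROLLARY 3. Neither payoff is constant, so $L_i(m_i)>0$ for $i=1,2$. A rest point with $p=0$ would have $a=m_2$, where $\dot p=L_2(m_2)>0$. One with $p=1$ would have $a=m_1$, where $\dot p=-L_1(m_1)<0$. Every rest point is therefore interior. By Proposition 3 there is exactly one, it attracts all solutions with interior $p_0$, and $p^*>\frac12$.

Put $h=(x+y)/2=m(\frac12)$ and $k=(x-y)/2$. Then $L_1(h)=(1-\mu)k$, $L_2(h)=\mu k$, and $\delta=2(2\mu-1)k$. So $h>\bar a$, and (A.3) gives $f(\mu,h)=0$, that is, $P(h)=\mu$. Since $a^*=m(p^*)>h$, we conclude that $p^*=P(a^*)<\mu$. □

## REFERENCES

BAUER, J., S. WEST, E. ALONSO, AND M. BROOM, "Mutation-Bias Learning in Games," arXiv:2405.18190, 2024.

BÖRGERS, T., AND R. SARIN, "Learning Through Reinforcement and Replicator Dynamics," *Journal of Economic Theory* 77 (1997), 1–14.

—— AND ——, "Naive Reinforcement Learning with Endogenous Aspirations," *International Economic Review* 41 (2000), 921–50.

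CHAKRABORTY, S., I. AGARWAL, AND S. CHAKRABORTY, "Replicator-Mutator Dynamics of Rock-Paper-Scissors Game: Learning Through Mistakes," arXiv:2312.00791, 2023.

CROSS, J.G., "A Stochastic Learning Model of Economic Behavior," *Quarterly Journal of Economics* 87 (1973), 239–66.

HOFBAUER, J., AND K. SIGMUND, *Evolutionary Games and Population Dynamics* (Cambridge, England: Cambridge University Press, 1998).

KHALIL, H.K., *Nonlinear Systems*, 3rd ed. (Upper Saddle River, NJ: Prentice Hall, 2002).

LAHKAR, R., AND R.M. SEYMOUR, "The Dynamics of Generalized Reinforcement Learning," *Journal of Economic Theory* 151 (2014), 584–95.
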